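\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Ultimate Quantum Illumination Advantage for Classifying a Library of Weakly Reflecting Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum illumination identifies a distant target by sending light that is entangled with a stored idler and measuring the return and the idler together. For a finite library of known targets, two-mode squeezed vacuum was shown to have four times the Chernoff exponent of coherent light, in a high-loss limit where the signal brightness $N_S$ is exponentially small in the background brightness $N_B$. We determine the high-loss advantage at all $N_S,N_B>0$, optimized over all transmitters that use one spatial mode, obey a mean photon number constraint, and do not use feedback. The probe may be non-Gaussian and entangled across all its frequency modes. As the largest transmissivity $\kappa$ tends to zero, squeezed vacuum is asymptotically optimal in this class, and the advantage tends to $(1+\sqrt{q_B})^2/(1+\sqrt{q_Sq_B})^2$, where $q_{S,B}=N_{S,B}/(N_{S,B}+1)$. Our error estimates are uniform in the library. They give the factor of four whenever $N_S\to0$, $N_B\to\infty$ and $\kappa N_B/N_S\to0$. In that regime, for a fixed number of targets, heterodyne detection, linear optics and photon counting attain the optimal exponent asymptotically.
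\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} error-exponent advantage of Gaussian quantum illumination (GQI), which uses two-mode squeezed vacuum (TMSV), over coherent illumination (CI) was discovered in 2008 \cite{Tan08}. For detecting a weak reflector with a dim signal in a bright background, it is a factor of four. Receivers attaining this factor came later \cite{Zhu17,Shi22}, and Shi \emph{et al.} extended it to patterns of parallel thermal-loss channels \cite{Shi22,Shi23}. Cox, Zhuang, Shapiro and Guha \cite{Cox24} then treated an arbitrary finite library of targets, each returning light in its own spatial mode and casting a thermal shadow. They obtained the factor of four along paths with $\kappa=o(N_S/N_B)$, $N_S=\Oh(e^{-N_B})$ and $N_B\to\infty$, and left receiver design open.

Whether another transmitter can do better has been studied mainly for target detection. De Palma and Borregaard \cite{DeP18} proved TMSV optimal for an asymmetric test. For the average error probability, Nair and Gu \cite{Nair20} used the fidelity to bound the exponent of every probe by $-N_S\ln[1-\kappa/(N_B+1)]$, and \cite{Tham23} adapted this bound to shadows. GQI meets the Nair--Gu bound only as $N_S\to0$. At finite brightness, Di Candia \emph{et al.} \cite{DiC21} and Bradshaw \emph{et al.} \cite{Bra21} computed the high-loss ratio of the GQI and CI exponents for two hypotheses,
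\begin{equation}
G=\left(\frac{1+\sqrt{q_B}}{1+\sqrt{q_Sq_B}}\right)^{2},\qquad q_{S,B}=\frac{N_{S,B}}{N_{S,B}+1}.\label{eq:G}
\end{equation}
The latter also proved that, in the high-loss limit, TMSV is the best two-mode state to send in independent copies. They named multipartite entangled probes as a direction for future work.

In this paper we show that $G$ is the high-loss limit of the advantage over \emph{all} probes in one spatial mode, under a mean photon number constraint and without feedback, for every finite library and all $N_S,N_B>0$. To our knowledge this is new even for target detection. At $N_B=20$, for example, the Nair--Gu bound allows a high-loss advantage of $3.90$, whereas the true value is $3.24$ at $N_S=0.01$ and $1.37$ at $N_S=1$. We also remove the condition $N_S=\Oh(e^{-N_B})$ from the result of \cite{Cox24}, and give a receiver for the regime of the factor of four. The precise statements are Theorems~\ref{thm:main} and \ref{thm:rec} and Corollary~\ref{cor:main}.

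The difficulty is that the number $M$ of modes tends to infinity before $\kappa$ tends to zero. A probe entangled across all $M$ modes then has distinguishable outputs, and no expansion around a common state applies. We show instead that slightly brighter TMSV simulates a non-negligible part of any probe, up to a small random phase, and that this phase barely changes the error exponent. The argument combines symmetry averaging, as used for bosonic channels in \cite{Sha18,Lev17}, with a one-mode phase reference \cite{BRS07} and a Gaussian change of measure in the style of Wang's Harnack inequality \cite{Wang97}.

\section{Problem Setup}

We use the model of \cite{Cox24}. The source occupies one spatial mode and $M$ frequency modes, and the return is sorted into $n$ spatial modes per frequency. Target $i$ has transmissivity $\kappa^{(i)}$ and a unit vector $\vec C^{(i)}\in\C^n$ of modal coefficients. We set
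\[
v_i=\sqrt{\kappa^{(i)}}\,\vec C^{(i)},\qquad \kappa=\max_i\|v_i\|^2 .
\]
The library consists of $K\ge2$ distinct, equally likely vectors $v_i$. One of them may be zero, representing an absent target.

Target $v$ acts independently on each frequency mode through the Gaussian channel
\begin{equation}
\mathcal N_v:\ |\gamma\rangle\langle\gamma|\mapsto \mathbb E_z\,|v\gamma+z\rangle\langle v\gamma+z|.\label{eq:channel}
\end{equation}
Here the kets are coherent states, and $z$ is a centered circular Gaussian vector with covariance $N_B(I-\sigma vv^\dagger)$. The value $\sigma=1$ is the model of \cite{Cox24}, with its thermal shadow. The value $\sigma=0$ is the shadow-free model of \cite{Tan08,Nair20}. We treat both.

CI sends $M$ copies of $|\sqrt{N_S}\rangle$. GQI sends the signal halves of $M$ TMSV pairs of brightness $N_S$. In either case the receiver holds $\hat\rho_i^{\otimes M}$ under hypothesis $i$. By the multiple quantum Chernoff theorem \cite{NS09,Li16}, valid on separable Hilbert spaces by \cite{CL26}, the minimum error probability is $e^{-M\xi+o(M)}$, with
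\begin{equation}
\xi=\min_{i\ne j}\sup_{0<s<1}\phi_{ij}(s),\quad \phi_{ij}(s)=-\ln\Tr\hat\rho_i^{\,s}\hat\rho_j^{\,1-s}.\label{eq:chernoff}
\end{equation}
We write $\xi_C$ and $\xi_Q$ for the CI and GQI exponents.

A \emph{probe} is any state of the $M$ signal modes and an arbitrary idler. Let $\hat N$ be the total signal photon number. Let $P^\star_M$ be the infimum of the error probability over all probes with $\langle\hat N\rangle\le MN_S$ and all joint measurements of the returns and the idler. The ultimate exponent is
\[
\xi_\star=\limsup_{M\to\infty}-\tfrac1M\ln P^\star_M\ \ge\ \xi_Q .
\]
Feedback from the receiver to the transmitter is not allowed.

Our small parameter is
\begin{equation}
\eta=\kappa\left[1+\frac{(N_S+1)^2}{N_SN_B}\right],\label{eq:eta}
\end{equation}
which satisfies
\begin{equation}
\kappa,\ \frac{\kappa(N_S+1)}{N_B},\ \frac{\kappa}{N_SN_B}\le\eta,\qquad \frac{\kappa N_S}{N_B}\le\eta q_S^2 .\label{eq:small}
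\end{equation}
Throughout, we fix $N_0>0$ and assume $N_S>0$, $N_B\ge N_0$ and $\eta\le\eta_0$, where $\eta_0$ is sufficiently small. Both $\eta_0$ and the constants in $\Oh(\cdot)$ depend only on $N_0$, except in Sec.~\ref{sec:all}, where any other dependence is stated.

Let $\delta_{ij}=\|v_i-v_j\|$ and $h_{ij}=\|v_iv_i^\dagger-v_jv_j^\dagger\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Then $h_{ij}\le2\sqrt\kappa\,\delta_{ij}$. We will express the exponents through
\begin{gather}
E_{ij}(q)=\frac{N_S\,\delta_{ij}^2}{(N_B+1)(1+\sqrt q)^2}+\frac{\sigma q_B}{8}h_{ij}^2,\label{eq:E}\\
E_C=\min_{i\ne j}E_{ij}(q_B),\qquad E_Q=\min_{i\ne j}E_{ij}(q_Sq_B).\nonumber
\end{gather}
The first term of \eqref{eq:E} comes from the reflected signal and the second from the shadow. Both are $\Oh(\eta)$.

\section{State of Light in the Sorted Modes}

For one frequency, collect the return and idler operators in $\hat c=(\hat b_1,\dots,\hat b_n,\hat a_I^\dagger)$. Then $[\hat c_j,\hat c_k^\dagger]=Z_{jk}$, with $Z=\operatorname{diag}(I_n,-1)$. The states below have circular Gaussian Wigner functions in these coordinates. Let $W$ be the symmetrically ordered covariance of $\hat c$ with $\hat c^\dagger$, and put $x_{S,B}=N_{S,B}+\frac12$ and $X=\operatorname{diag}(x_BI_n,x_S)$. The GQI state has zero mean and
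\begin{equation}
W=X+\begin{pmatrix}(N_S-\sigma N_B)vv^\dagger&C_qv\\ C_qv^\dagger&0\end{pmatrix},\label{eq:WQ}
\end{equation}
where $C_q=\sqrt{N_S(N_S+1)}$. For CI we adjoin an independent thermal idler of brightness $N_S$, which does not affect \eqref{eq:chernoff}. The mean is then $(\sqrt{N_S}\,v,0)$, and
\begin{equation}
W=X-\operatorname{diag}(\sigma N_Bvv^\dagger,0).\label{eq:WC}
\end{equation}
Integrating Wigner functions shows that two such states whose means differ by $y$ satisfy
\begin{equation}
-\ln\Tr\hat\rho\hat\rho'=\ln\det(W+W')+y^\dagger(W+W')^{-1}y.\label{eq:overlap}
\end{equation}

We also need powers of these states, as in \cite{Pir08}. The normalized $s$th power of a thermal state of variance $x=N+\frac12$ is thermal with variance
\[
F_s(x)=\frac12\,\frac{1+q^s}{1-q^s},\qquad q=\frac{x-1/2}{x+1/2}.
\]
For $0<s<1$, the function $F_s$ is odd and analytic off $[-\frac12,\frac12]$, and it equals $x/s+\Oh(1/x)$ at infinity. It maps the upper half-plane into itself, because $x\mapsto q$, $q\mapsto q^s$ and $t\mapsto(1+t)/(1-t)$ all do. By Nevanlinna's representation, there is an even positive measure $\omega_s$ on $[-\frac12,\frac12]$ with
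\begin{equation}
F_s(x)=\frac xs-\int\frac{d\omega_s(\lambda)}{x-\lambda},\qquad \int\frac{d\omega_s(\lambda)}{1-2|\lambda|}\le\frac{1-s}{2s}.\label{eq:pick}
\end{equation}
The inequality follows from evenness on letting $x\downarrow\frac12$.

If $W\pm Z/2>0$, simultaneous diagonalization gives $W=B\operatorname{diag}(x_k)B^\dagger$ with $BZB^\dagger=Z$ and all $x_k>\frac12$. Since $B$ is a Bogoliubov transformation, the state $\hat\rho^s/\Tr\hat\rho^s$ has the same mean as $\hat\rho$ and covariance $W^{(s)}=B\operatorname{diag}(F_s(x_k))B^\dagger$. Using $Z(B^\dagger)^{-1}=BZ$ and the evenness of $\omega_s$, we obtain
\begin{equation}
W^{(s)}=\frac Ws-\int Z(W-\lambda Z)^{-1}Z\,d\omega_s(\lambda).\label{eq:Ws}
\end{equation}

\section{Perturbative Analysis of the Chernoff Exponents}\label{sec:pert}

Fix a pair $i\neq j$, one of the two transmitters, and $s\in[\frac14,\frac34]$. Abbreviate $\delta=\delta_{ij}$ and $h=h_{ij}$, and let $E$ be $E_{ij}(q_Sq_B)$ for GQI or $E_{ij}(q_B)$ for CI. Let $W_0,W_1$ be the two covariances, and put
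\[
Y=W_1-W_0,\qquad W_t=W_0+tY=X+H_t\quad(0\le t\le1).
\]
For any matrix $A$, write $\tilde A=X^{-1/2}AX^{-1/2}$. By \eqref{eq:small}, the return block of $\tilde H_t$ has Frobenius norm $\Oh(\eta)$, the off-diagonal blocks have norm $\Oh(q_S\sqrt\eta)$, and the idler entry is zero. Moreover,
\begin{equation}
\frac{(2N_SN_B+N_S^2)h^2}{N_B(N_B+1)}\le4\kappa\Big(2+\frac{N_S}{N_B}\Big)\frac{N_S\delta^2}{N_B+1}=\Oh(\eta)E,\label{eq:cross}
\end{equation}
and hence $\|\tilde Y\|_F^2=\Oh(E)$.

We first control the derivative of \eqref{eq:Ws}. For $|\lambda|\le\frac12$, let $D_\lambda=I-\lambda ZX^{-1}$. Its return entries are at least $N_0/(N_0+1)$, and its idler entry is at least $\max(q_S,1-2|\lambda|)$. Thus $\|D_\lambda^{-1}\tilde H\|=\Oh(\sqrt\eta)$ for $H=\tau H_t$ with $0\le\tau\le1$. In particular $D_\lambda+\tilde H>0$, so $W_t\pm Z/2>0$.

Let $A$ be Hermitian with zero idler entry. The derivative of \eqref{eq:Ws} at $X+H$ in the direction $A$, after applying the tilde, is
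\[
\frac{\tilde A}{s}+\int ZX^{-1}(D_\lambda+\tilde H)^{-1}\tilde A\,(D_\lambda+\tilde H)^{-1}X^{-1}Z\,d\omega_s .
\]
The three middle factors equal
\[
(I+D_\lambda^{-1}\tilde H)^{-1}\,D_\lambda^{-1}\tilde AD_\lambda^{-1}\,(I+\tilde HD_\lambda^{-1})^{-1}.
\]
Because the idler entry of $A$ vanishes,
\[
\|D_\lambda^{-1}\tilde AD_\lambda^{-1}\|_F=\Oh\big(\|\tilde A\|_F/(1-2|\lambda|)\big).
\]
Also $\|X^{-1}\|\le2$. So \eqref{eq:pick} shows that the derivative is $\mathcal L_s(A)+R$, where $\mathcal L_s(A)$ is its value at $H=0$ and
\begin{equation}
\|\widetilde{\mathcal L_s(A)}\|_F=\Oh(1)\|\tilde A\|_F,\quad \|\tilde R\|_F=\Oh(\sqrt\eta)\|\tilde A\|_F.\label{eq:deriv}
\end{equation}
By \eqref{eq:pick} and partial fractions, $\mathcal L_s$ multiplies the return block by $F_s'(x_B)$, and the off-diagonal blocks by $[F_s(x_B)+F_s(x_S)]/(x_B+x_S)$.

Put $S=W_t^{(s)}+W_{t'}^{(1-s)}$ and $S_0=F_s(X)+F_{1-s}(X)$. Integrating \eqref{eq:deriv} along the segments from $X$ to $W_t$ and $W_{t'}$, and using $F_s(x)\ge x$, gives
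\begin{equation}
\|\tilde S-\tilde S_0\|=\Oh(\sqrt\eta),\qquad \tilde S_0\ge2I.\label{eq:S}
\end{equation}

Now let $\hat\varrho_t$ be the zero-mean state with covariance $W_t$. By \eqref{eq:overlap}, the function $f(t,t')=-\ln\Tr\hat\varrho_t^{\,s}\hat\varrho_{t'}^{\,1-s}$ equals $\ln\det S$ plus a smooth function of $t$ and a smooth function of $t'$. It is nonnegative by H\"older's inequality and zero on the diagonal, so its gradient vanishes on the diagonal. Therefore
\begin{align}
f(0,1)&=-\iint_{0\le t\le t'\le1}\partial_t\partial_{t'}f\nonumber\\
&=\iint_{0\le t\le t'\le1}\operatorname{tr}\big[S^{-1}\dot W_t^{(s)}S^{-1}\dot W_{t'}^{(1-s)}\big]\nonumber\\
&=\tfrac12\operatorname{tr}\big[S_0^{-1}\mathcal L_s(Y)S_0^{-1}\mathcal L_{1-s}(Y)\big]+\Oh(\sqrt\eta)E,\label{eq:f}
\end{align}
where the last step uses \eqref{eq:deriv} and \eqref{eq:S}. The trace is evaluated with the identities
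\begin{gather*}
F_s(x)+F_{1-s}(x)=\frac{1-q}{(1-q^s)(1-q^{1-s})},\\
F_s'(x)=\frac{s\,q^{s-1}(1-q)^2}{(1-q^s)^2},\\
\frac{F_s(x_B)+F_s(x_S)}{x_B+x_S}=\frac{(1-q_S^sq_B^s)(1-q_S)(1-q_B)}{(1-q_Sq_B)(1-q_S^s)(1-q_B^s)}.
\end{gather*}
Let $g_s(q)=(1-q^s)(1-q^{1-s})/(1-q)^2$, and let $Y_{RR}$ and $Y_{RI}$ be the return and return--idler blocks of $Y$. The main term of \eqref{eq:f} is
\[
\frac{s(1-s)\|Y_{RR}\|_F^2}{2N_B(N_B+1)}+\frac{g_s(q_Sq_B)\|Y_{RI}\|^2}{(N_S+1)(N_B+1)} .
\]
For GQI, $\phi_{ij}(s)=f(0,1)$, and \eqref{eq:cross} lets us replace $(N_S-\sigma N_B)^2$ by $\sigma N_B^2$. For CI, $Y_{RI}=0$, and by \eqref{eq:overlap} and \eqref{eq:S} the means add $(1+\Oh(\sqrt\eta))N_S\delta^2g_s(q_B)/(N_B+1)$. With $q=q_Sq_B$ for GQI and $q=q_B$ for CI, we have in both cases
\begin{equation}
\phi_{ij}(s)=\frac{N_S\delta^2g_s(q)}{N_B+1}+\frac{s(1-s)}2\sigma q_Bh^2+\Oh(\sqrt\eta)E.\label{eq:phi}
\end{equation}
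The explicit part is largest at $s=\frac12$, where it equals $E$. For $s>\frac34$, concavity of $\phi_{ij}$ gives
\begin{align*}
\phi_{ij}(s)&\le\phi_{ij}(\tfrac34)+(4s-3)\big[\phi_{ij}(\tfrac34)-\phi_{ij}(\tfrac12)\big]\\
&\le(1+\Oh(\sqrt\eta))E,
\end{align*}
and $s<\frac14$ is symmetric. Minimizing over pairs proves
\begin{equation}
\xi_C=(1+\Oh(\sqrt\eta))E_C,\qquad \xi_Q=(1+\Oh(\sqrt\eta))E_Q.\label{eq:gauss}
\end{equation}

\section{Analysis of Arbitrary Transmitters}\label{sec:all}

Fix a probe $\hat\rho$ with $\langle\hat N\rangle\le MN_S$, and fix a measurement with decision rule. For a positive trace-class input $\hat\varrho$, let $P_e(\hat\varrho)$ be the error probability of this measurement, extended linearly. We bound $P_e(\hat\rho)$ from below. In this section $M$ is large, and $a\lesssim b$ means $a\le e^{o(M)}b$. The $o(M)$ term and the threshold on $M$ may depend on $N_S$, $N_B$ and the library, but not on the probe or the measurement.

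\subsection{A slightly brighter Gaussian transmitter}

Let $E=E_Q>0$, and put
\[
d=4\sqrt{EN_S(N_S+1)}+80E(N_S+1),\qquad N'=N_S+4d .
\]
Since $E=\Oh(\eta)$, we have $5d\le N_S+1$. Consequently
\begin{equation}
4E(N'+d)(N'+d+1)\le8E(N_S+5d)(N_S+1)\le d^2.\label{eq:d}
\end{equation}

Let $\xi'$ be the GQI exponent at brightness $N'$. Replacing $N_S$ by $N'$ multiplies $\eta$ by at most four, so \eqref{eq:gauss} applies to $\xi'$ if $\eta_0$ is small enough. Take a pair attaining $E_Q$, and let $\delta$ be its distance. Because $q_S$ increases with the brightness, the value \eqref{eq:E} for this pair increases by at most $4d\delta^2/(N_B+1)$. We know that
\[
\frac{N_S\delta^2}{N_B+1}\le4E,\qquad \frac{(N_S+1)\delta^2}{N_B+1}\le4\eta,
\]
so the increase is $\Oh(\sqrt\eta)E$. Hence
\begin{equation}
\xi'\le(1+\Oh(\sqrt\eta))E<2E<1.\label{eq:xiprime}
\end{equation}

The total signal photon number of $M+1$ TMSV pairs of brightness $N'$ has the distribution
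\begin{equation}
\nu(k)=(1-q)^{M+1}q^k\prod_{j=1}^M\Big(1+\frac kj\Big),\quad q=\frac{N'}{N'+1}.\label{eq:nu}
\end{equation}
Let $J=\{k_-,\dots,k_+\}$ be the set of integers in $[M(N'-d),M(N'+d)]$. The Cram\'er rate function of a geometric variable has second derivative $1/[x(x+1)]$. Thus \eqref{eq:d} gives
\begin{equation}
\nu(J^c)\lesssim e^{-2ME}.\label{eq:tail}
\end{equation}
Define $\chi(k)=\sqrt{\nu(k)/\nu(J)}$ for $k\in J$, and $\chi(k)=0$ for all other integers.

\subsection{Simulation by squeezed vacuum}\label{sec:sim}

Let $P'=e^{-M\xi'+o(M)}$ be the minimum error probability of these $M+1$ pairs. We claim that every $(M+1)$-mode probe whose total photon number has distribution $\nu$ has error probability at least $P'$.

We may assume that the probe is a pure state $|\psi\rangle$. Let $\hat\Gamma(U)$ be the passive unitary that mixes the frequency modes by $U\in\mathrm U(M+1)$. Consider the vector $U\mapsto\hat\Gamma(U)|\psi\rangle$, with the register $L^2(\mathrm U(M+1))$ included in the idler. The $k$-photon subspaces are inequivalent irreducible representations. By Schur's lemma, the signal marginal of this vector is block diagonal, and is maximally mixed with weight $\nu(k)$ on the $k$-photon subspace. This is exactly the product thermal state of brightness $N'$.

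The vector is therefore obtained from the TMSV pairs by an isometry on their idlers, which the receiver can apply. By \eqref{eq:channel}, mixing the frequencies by $U$ before the channel is the same as mixing them by $U$ in each of the $n$ spatial modes after it. So the receiver can undo the mixing, controlled on the register, and then discard the register. Under every hypothesis it now holds the output of $|\psi\rangle$. This proves the claim.

A probe with photon number distribution $\chi^2$ acquires the distribution $\nu$ when it is mixed, with weight $\nu(J^c)$, with a probe whose distribution is $\nu(\cdot\,|J^c)$. By \eqref{eq:xiprime} and \eqref{eq:tail}, its error probability is therefore at least
\begin{equation}
P'-\nu(J^c)\gtrsim e^{-M\xi'}.\label{eq:sim}
\end{equation}

\subsection{Matching the photon number distribution}

Write $\hat\varrho_\theta=e^{\ii\theta\hat N}\hat\varrho\,e^{-\ii\theta\hat N}$. Define a phase-noise channel by
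\begin{align}
\Phi(\hat\varrho)&=\sum_{\ell\in\mathbb Z}\chi(\hat N+\ell)\,\hat\varrho\,\chi(\hat N+\ell)=\int_{-\pi}^{\pi}p(\theta)\hat\varrho_\theta\,d\theta,\label{eq:Phi}\\
p(\theta)&=\frac1{2\pi}\Big|\sum_k\chi(k)e^{\ii k\theta}\Big|^2.\nonumber
\end{align}
The two expressions agree because both multiply the block between photon numbers $N_1$ and $N_2$ by $\sum_k\chi(k)\chi(k+N_1-N_2)$.

We use $\Phi$ twice. The first use turns the mean constraint into a sharp cutoff. Let $\hat\rho'$ be the part of the sum for $\Phi(\hat\rho)$ with $\ell\ge k_--MN_S-1$. For photon numbers at most $MN_S+1$, this range contains every nonzero term. Markov's inequality therefore gives
\begin{equation}
0\le\hat\rho'\le\Phi(\hat\rho),\qquad \Tr\hat\rho'\ge\frac1{MN_S+1}.\label{eq:part}
\end{equation}
Furthermore, $\hat\rho'$ is supported on photon numbers at most
\[
k_+-k_-+MN_S+1\le M(N_S+2d)+1\le k_- .
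\]

The second use adds one signal mode. On photon numbers at most $k_-$, the map
\[
|\varphi\rangle\mapsto\sum_{\ell\ge0}\chi(\hat N+\ell)|\varphi\rangle\otimes|\ell\rangle
\]
is an isometry, where $|\ell\rangle$ is a Fock state of the new mode. Whatever the input, the total photon number of the output has distribution $\chi^2$. Discarding the new mode gives $\Phi$. We apply \eqref{eq:sim} to the image of $\hat\rho'/\Tr\hat\rho'$, with a receiver that ignores the returns of the new mode. With \eqref{eq:part}, this yields
\begin{equation}
P_e(\Phi(\hat\rho'))\gtrsim e^{-M\xi'}.\label{eq:lower}
\end{equation}

\subsection{Concentration of the phase noise}

Set $V=MN_S(N_S+1)$ and $\theta_0=\sqrt{ME/V}$. We show that
\begin{equation}
p(\theta)\lesssim e^{-2ME}\quad\text{uniformly for }\theta_0\le|\theta|\le\pi.\label{eq:phase}
\end{equation}
Since $p$ is even, we may take $\theta>0$. Formula \eqref{eq:nu} extends $\sqrt\nu$ analytically to the right half-plane. For $x\ge MN_S$ we have $\sum_{j=1}^M(x+j)^{-2}\le M/[x(x+M)]\le1/V$, so
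\begin{align*}
\big|\sqrt{\nu(x+\ii t)}\big|&=\sqrt{\nu(x)}\prod_{j=1}^M\Big(1+\frac{t^2}{(x+j)^2}\Big)^{1/4}\\
&\le\sqrt{\nu(x)}\,e^{t^2/4V}.
\end{align*}
In this range $|(\ln\nu)'(x)|\le|\ln q|+1/N_S$, which is independent of $M$. Comparison with neighboring integers gives $\nu(x)\lesssim1$ uniformly, and $\nu(k_\pm\pm\frac12)\lesssim\nu(J^c)$.

By the residue theorem,
\[
\sum_{k\in J}\sqrt{\nu(k)}\,e^{\ii k\theta}=\oint\frac{\sqrt{\nu(\zeta)}\,e^{\ii\zeta\theta}}{e^{2\pi\ii\zeta}-1}\,d\zeta,
\]
where the contour is the rectangle with sides $\operatorname{Re}\zeta=k_\pm\pm\frac12$ and $\operatorname{Im}\zeta=\pm2V\theta_0$. Write $t=\operatorname{Im}\zeta$. On the contour, for large $M$,
\[
\big|e^{\ii\zeta\theta}/(e^{2\pi\ii\zeta}-1)\big|\le2e^{-\theta_0|t|}.
\]
The exponent $t^2/4V-\theta_0|t|$ is nonpositive on the vertical sides and equals $-ME$ on the horizontal sides. The length of the contour grows linearly in $M$. So the sum has modulus $\lesssim e^{-ME}+\nu(J^c)^{1/2}$, and \eqref{eq:tail} proves \eqref{eq:phase}.

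\subsection{Removing the phase noise}

For small $\eta_0$, the matrix $\Sigma_v=N_BI-(\sigma N_B+1)vv^\dagger$ is at least $N_BI/2$. The channel $\mathcal N_v$ can then be realized by heterodyning the signal, with outcome $\alpha$, and preparing the coherent state $|v\alpha+z\rangle$, where $z$ is a centered circular Gaussian vector with covariance $\Sigma_v$. Indeed, this reproduces \eqref{eq:channel} on coherent inputs, and these determine the channel.

Let $\vec\alpha\in\C^M$ collect the outcomes, which the receiver does not see. Let $P_{\rm in}(\hat\varrho)$ be the probability that the receiver errs and $\|\vec\alpha\|^2\le4M(N'+1)$. This is again a positive linear functional. For an $N$-photon input, $\|\vec\alpha\|^2$ has a gamma distribution of shape $N+M$, so $\mathbb E\,e^{\|\vec\alpha\|^2/2}=2^{N+M}$. Since $\Phi(\hat\rho')$ is supported on $N\le MN'$, Markov's inequality, \eqref{eq:part} and \eqref{eq:phase} give
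\begin{align}
P_e(\Phi(\hat\rho'))&\le e^{-M}+P_{\rm in}(\Phi^2(\hat\rho))\nonumber\\
&\lesssim e^{-2ME}+\sup_{|\theta|\le2\theta_0}P_{\rm in}(\hat\rho_\theta).\label{eq:upper}
\end{align}

Replacing $\hat\rho$ by $\hat\rho_\theta$ multiplies $\vec\alpha$ by $e^{\ii\theta}$. After relabeling the outcomes, the distribution of $\vec\alpha$ and the conditional idler states are unchanged. The only effect is to shift the noise of frequency $m$ by $(e^{\ii\theta}-1)v\alpha_m$. Let $|\theta|\le2\theta_0$ and $\|\vec\alpha\|^2\le4M(N'+1)\le8M(N_S+1)$. The squared length of the shift, in the metric $\Sigma_v^{-1}$, is then
\[
\beta\le\frac{2\kappa}{N_B}\cdot\frac{4E}{N_S(N_S+1)}\cdot8M(N_S+1)\le64\eta ME .
\]
Given $v$ and $\vec\alpha$, the likelihood ratio $\Lambda$ of the shifted noise to the unshifted noise satisfies $\mathbb E\Lambda^r=e^{r(r-1)\beta}$. We apply H\"older's inequality, with $r=\eta^{-1/2}$, to the joint distribution of the target, $\vec\alpha$, the noise and the decision. It gives
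\begin{equation}
P_{\rm in}(\hat\rho_\theta)\le e^{64\sqrt\eta\,ME}\,P_e(\hat\rho)^{1-\sqrt\eta}.\label{eq:harnack}
\end{equation}

Combining \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:harnack}, and using $\xi'<2E$, we find
\[
P_e(\hat\rho)^{1-\sqrt\eta}\gtrsim e^{-M(\xi'+64\sqrt\eta E)},
\]
uniformly in the probe and the measurement. By \eqref{eq:xiprime},
\begin{equation}
\xi_\star\le\frac{\xi'+64\sqrt\eta\,E}{1-\sqrt\eta}\le(1+\Oh(\sqrt\eta))E_Q.\label{eq:converse}
\end{equation}

\section{The Ultimate Advantage}

The shadow term of \eqref{eq:E} is at most $2\sigma\kappa N_B/N_S$ times the signal term. The signal terms for GQI and CI are in the ratio $G$. Thus \eqref{eq:gauss} and \eqref{eq:converse} prove our main result.

\begin{theorem}\label{thm:main}
For every $N_0>0$ there is $\eta_0>0$ with the following property. Let $N_S>0$, $N_B\ge N_0$ and $\sigma\in\{0,1\}$. For every finite library of at least two distinct targets with $\eta\le\eta_0$,
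\begin{gather*}
\xi_Q\le\xi_\star\le(1+\Oh(\sqrt\eta))\,\xi_Q,\\
\xi_\star=(1+\Oh(\sqrt\eta))E_Q,\qquad \xi_C=(1+\Oh(\sqrt\eta))E_C .
\end{gather*}
In particular,
\[
\frac{\xi_\star}{\xi_C}=G\left[1+\Oh\Big(\sqrt\eta+\sigma\frac{\kappa N_B}{N_S}\Big)\right].
\]
The implied constants depend only on $N_0$.
\end{theorem}

The benchmark $\xi_C$ is optimal among all mixtures of coherent states, even when the receiver knows which one was sent. With probability at least $1/(M+1)$, such a mixture sends a coherent state of energy at most $(M+1)N_S$. After one coherent mode is added, a passive unitary turns this state into $|\sqrt{N_S}\rangle^{\otimes(M+1)}$. So the error probability is at least $e^{-M\xi_C+o(M)}$.

\begin{corollary}\label{cor:main}
Let $\xi$ denote either $\xi_Q$ or $\xi_\star$.
\begin{enumerate}
\item For fixed $N_S,N_B>0$, we have $\xi/\xi_C\to G$ as $\kappa\to0$, uniformly in the library.
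\item Uniformly in the library, $\xi/\xi_C\to4$ whenever
\begin{equation}
N_S\to0,\qquad N_B\to\infty,\qquad \kappa N_B/N_S\to0.\label{eq:regime}
\end{equation}
\item Let $\sigma=1$ and $v_i=\sqrt\kappa\,u_i$, with fixed vectors $u_i$ of which no two agree up to a phase. Along any path with $N_B\ge N_0$ and $\eta\to0$, the limit $\xi/\xi_C\to4$ holds only if \eqref{eq:regime} does.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first two cases, $\eta\to0$ and $\kappa N_B/N_S\to0$. Also $G<4$, and $G\to4$ exactly when $q_S\to0$ and $q_B\to1$. For the third case, take a pair attaining $E_C$, and let $t$ be the ratio of its shadow term to its CI signal term. Then $E_Q/E_C\le(G+t)/(1+t)$. The matrices $u_iu_i^\dagger$ are distinct, so $t$ is at least a positive constant times $\kappa N_B/N_S$. A limit of four forces $G\to4$ and $t\to0$.
\end{proof}

The second part contains the result of \cite{Cox24}. That shadows can erode the advantage was observed for a single target in \cite{Jon22,Vol23}.

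\section{A Receiver for the Factor of Four}

The receiver combines correlation-to-displacement conversion \cite{Shi22,Liao23} with sequential nulling \cite{NGT12}. A count threshold lets it tolerate the thermal noise of the idlers. Fix $K$ and $0<c<1$, and assume $N_S<\frac12$.

First heterodyne all the GQI returns. By \eqref{eq:WQ}, under hypothesis $i$ the outcomes $r_m\in\C^n$ are independent centered circular Gaussian vectors with covariance
\[
R_i=(N_B+1)I+(N_S-\sigma N_B)v_iv_i^\dagger .
\]
Given the outcomes, the idlers are independent displaced thermal states, each with the same thermal photon number, at most $N_S$. Their mean $\mu_i\in\C^M$ has components $C_q\,r_m^\dagger R_i^{-1}v_i$. The receiver can compute every $\mu_j$, and also $\Delta=\min_{j\ne k}\|\mu_j-\mu_k\|^2$.

An interferometer extracts the at most $K$ modes spanned by the $\mu_j$ and splits them into $L>K$ equal slices. The receiver starts with candidate $j=1$ and processes the slices in order. It displaces each slice by $-\mu_j/\sqrt L$ and counts photons. When the count accumulated under a candidate $j<K$ exceeds $\epsilon\Delta$, where $0<\epsilon<1$, it moves to candidate $j+1$. It outputs the final candidate.

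Under hypothesis $i$, the extracted field is a mixture of coherent states $|\mu_i+z\rangle$ with $z$ Gaussian and $\mathbb E\,e^{\|z\|^2/2N_S}\le2^K$. Hence $\|z\|^2\le2N_S\Delta$, except with probability $2^Ke^{-\Delta}$. Given such a $z$, an error can occur in two ways.

The receiver may abandon candidate $i$. The count under this candidate is dominated by a Poisson variable of mean $2N_S\Delta$. This event therefore has probability at most $(2eN_S/\epsilon)^{\epsilon\Delta}$, which is at most $e^{-\Delta}$ once $2N_S\le\epsilon e^{-1-1/\epsilon}$.

Alternatively, the receiver may never reach candidate $i$. Then some $L-K$ slices caused no change of candidate, and their total count is at most $K\epsilon\Delta$. Given the past, the count in a slice displaced for a wrong candidate is Poisson with mean at least $(1-\sqrt{2N_S})^2\Delta/L$. We apply Markov's inequality to $\epsilon^{\text{count}}$, condition slice by slice, and sum over the sets of slices. The probability of this event is at most
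\[
2^L\epsilon^{-K\epsilon\Delta}\exp\!\Big[-(1-\epsilon)\Big(1-\frac KL\Big)\big(1-\sqrt{2N_S}\big)^2\Delta\Big].
\]
We choose $L$ large, then $\epsilon$ small, then $N_S$ small, depending only on $K$ and $c$. The conditional error probability is then at most $(2^K+2^L+1)e^{-c\Delta}$.

It remains to average over the heterodyne outcomes. With $y_{jk}=R_j^{-1}v_j-R_k^{-1}v_k$, a Gaussian integral gives
\[
\mathbb E\,e^{-c\Delta}\le\sum_{j<k}\big(1+c\,C_q^2\,y_{jk}^\dagger R_iy_{jk}\big)^{-M}.
\]
Now $(N_B+1)R_j^{-1}v_j=v_j/(1+b\|v_j\|^2)$, where $b=(N_S-\sigma N_B)/(N_B+1)$ satisfies $|b|\kappa\le\eta$. On the ball $\|v\|^2\le\kappa$, the map $v\mapsto v/(1+b\|v\|^2)$ differs from the identity by an $\Oh(\eta)$-Lipschitz map. Hence
\[
y_{jk}^\dagger R_iy_{jk}=(1+\Oh(\eta))\,\delta_{jk}^2/(N_B+1).
\]
Since $C_q^2\ge N_S$ and $C_q^2\,y_{jk}^\dagger R_iy_{jk}=\Oh(\eta)$, we have proved the following.

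\begin{theorem}\label{thm:rec}
Fix $K\ge2$ and $0<c<1$. Under the hypotheses of Theorem~\ref{thm:main}, and for $N_S$ below a positive threshold depending only on $K$ and $c$, GQI with the above receiver has error exponent at least
\[
c\,(1-\Oh(\eta))\,\frac{N_S}{N_B+1}\min_{i\ne j}\delta_{ij}^2 .
\]
\end{theorem}

In the regime \eqref{eq:regime}, Theorem~\ref{thm:main} shows that this bound is $(c+o(1))\xi_\star$. Letting $c\uparrow1$ slowly, the receiver attains $(1-o(1))\xi_\star$ for any fixed number of targets.

\section{Conclusion}

We have found the ultimate high-loss error exponent for classifying a finite library of known targets in a thermal background, using one transmitted spatial mode and no feedback. At every positive signal and background brightness, non-Gaussian states and entanglement across frequency modes improve on TMSV by at most a relative amount $\Oh(\sqrt\eta)$. As the transmissivity vanishes, the advantage over classical light tends to \eqref{eq:G}. The factor of four needs no exponential relation between $N_S$ and $N_B$, and a receiver built from standard components attains it. We have not determined $\xi_\star$ exactly at nonzero $\kappa$. Transmitters with several spatial modes, and a structured receiver that attains $G$ at finite brightness, are also left for future work.

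\end{document}
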